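# Sharp Limits on Power Gains at Small Significance Levels in Gaussian Mediation Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint significance (JS) test of no mediation is conservative when both path coefficients are small, and the adaptive bootstrap of He, Song and Xu (2024) aims to recover the lost power. We determine how much can be recovered without exceeding the nominal level anywhere on the null. We work in the Gaussian limit experiment and let the level $\omega$ tend to zero, so that the normal critical value is $z\sim\sqrt{2\log(1/\omega)}$. For one mediator and tests invariant under sign changes, the largest gain over the JS test is $(\kappa_2+o(1))/z$, with an explicit constant $\kappa_2\approx0.150$. If the test has exact level on the whole null, or is never less powerful than the JS test, it gains at most $(1+o(1))/(2\pi z^2)$, and 97.7% of this bound is attainable. We also find the order of the optimal gain for every permitted loss of power. For the joint effect of $J\ge2$ mediators, we give an explicit valid $p$-value that is smaller than the likelihood ratio $p$-value. For fixed $J\ge3$, its maximal gain has order $(\log z)/z$ and is asymptotically the largest possible among valid rotation-invariant tests.

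**Keywords:** Mediation analysis, Composite hypothesis, Power envelope, Least favorable distribution

## 1. Introduction

In a linear structural equation model, the effect of an exposure on an outcome through a mediator is proportional to a product $\alpha_S\beta_M$ of two path coefficients. The hypothesis of no mediation is therefore a union of two lines. The JS test rejects when both coefficients are significant at level $\omega$. Where the lines cross, it rejects with probability only $\omega^2$. This conservatism is a particular concern in genome-wide studies, where levels are very small.

He, Song and Xu (2024) proposed an adaptive bootstrap (AB) whose $p$-values are asymptotically uniform at each fixed null parameter, and reported substantial gains in power. Roy et al. (2024) observed in simulations that the AB test can reject too often when the nonzero coefficient is small. It is natural to ask how much of the gain can survive if the level must also hold at such parameters.

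Some gain is possible. The JS test is optimal among monotone tests (Lehmann, 1952a), but non-monotone tests can improve on it; see Berger (1989) for related constructions and Perlman and Wu (1999) for a critique. The closest work to ours is that of van Garderen and van Giersbergen (2020), who constructed a nearly similar test and computed power envelopes numerically. Miles and Chambaz (2021) and Hillier et al. (2024) gave an exactly similar test that contains the JS region when $1/\omega$ is an integer. Miles and Chambaz also proved that it maximizes the worst-case power. To our knowledge, neither the order nor the constant of the largest possible gain has been determined.

In this paper, we prove upper bounds on the gain and construct tests that attain them. The table summarizes the results for one mediator and sign-invariant tests in the Gaussian limit experiment, as $\omega\to0$.

| Requirement | Largest gain over the JS test |
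|---|---|
| Level $\omega$ on the whole null | $(\kappa_2+o(1))/z$ |
| In addition, a loss of at most $\eta$ at every alternative | of order $1/\big[z\min\{z,\sqrt{\log(e+1/(z\eta))}\}\big]$ |
| Exact level on the whole null, or level $\omega$ and no loss | between $0.977-o(1)$ and $1+o(1)$ times $1/(2\pi z^2)$ |

The last row covers $p$-values that are uniform on the whole null. At $\omega=5\times10^{-8}$, such a $p$-value raises the power by less than $0.006$ at every alternative. Our bounds use the classical duality between tests and least favorable distributions, which Elliott et al. (2015) exploit numerically. Here a convexity argument reduces the dual problem to finitely many parameters, and we can then solve it asymptotically.

Section 2 describes the model, and Section 3 presents the limits on power. Section 4 shows that larger gains are available for joint tests of several mediators. Section 5 concludes, and the proofs are in the Supplementary Material.

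*Notation.* We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z=z(\omega)=\Phi^{-1}(1-\omega/2)$. Under $X\sim N(\mu,I_K)$, the density, probability and expectation are $f_\mu$, $\mathrm P_\mu$ and $\mathrm E_\mu$. We write $|\mu|$ for the vector of absolute values.

## 2. Tests of No Mediation Effect in the Local Model

*The Gaussian Experiment.* For a fixed $K\ge2$, we observe $X\sim N(\mu,I_K)$ and test
$$H_0:\ \mu_1\mu_2\cdots\mu_K=0. \tag{1}$$
One mediator corresponds to $K=2$. General $K$ is the replicability problem raised in the discussion of He, Song and Xu (2024).

A test is a measurable function $\psi$ with values in $[0,1]$. It is *valid* if $\mathrm E_\nu\psi\le\omega$ for every $\nu\in H_0$, and *similar* if equality always holds. Let $\mathcal V_\omega$ be the class of valid tests that depend only on $|X|$. For any other valid test, our upper bounds apply to its power averaged over the signs of $\mu$.

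Put $p_i=2\Phi(-|X_i|)$. The JS test is $\psi_{\rm JS}=\mathrm I\{\max_ip_i<\omega\}$, and the *gain* of a test $\psi$ is
$$\Delta_\psi(\mu)=\mathrm E_\mu(\psi-\psi_{\rm JS}).$$

*Relation to the Mediation Model.* Let $W$ be the confounders, and let $S_\perp$ be the residual of the exposure $S$ after linear projection on $W$. The linear mediation model contains the submodel
$$M=\alpha_SS_\perp+W^\top a+\epsilon_M,\qquad Y=\beta_M\epsilon_M+W^\top b+\tau S+\epsilon_Y,$$
with independent normal errors of variances $\sigma_M^2$ and $\sigma_Y^2$. Fix everything except
$$\alpha_S=\mu_1\sigma_M/(n\mathrm ES_\perp^2)^{1/2},\qquad \beta_M=\mu_2\sigma_Y/(n^{1/2}\sigma_M).$$
The scores for $\mu$ are orthonormal, so this model converges to (1) with $K=2$. Every pointwise limit of power functions is therefore the power function of a test in (1) (van der Vaart, 1998, Theorem 15.1). The two $t$-statistics play the role of $X$.

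**Remark 1.** For fixed $\mu$, the $t$-statistics are bounded in probability, so the AB pretest selects the case $\alpha_S=\beta_M=0$ with probability tending to one. The limits derived by He, Song and Xu (2024, Section 3 and Supplement B) then identify the two AB tests in (1).

- The product test rejects when $|X_1X_2|$ exceeds its upper $\omega$ quantile under $\mu=0$. Its size on $H_0$ is one.
- The adaptive JS test rejects when $\max_ip_i<\sqrt\omega$. Its size on $H_0$ is $\sqrt\omega$.

This is compatible with their guarantee at fixed parameters. We now ask what any valid replacement can achieve.

## 3. Limits on Power Improvement

*The Most Powerful Test.* Our first result holds at every level and imposes no invariance.

**Theorem 1 (Least Favorable Distribution).** *Let $0<\omega<1$ and $\mu\notin H_0$. The most powerful valid test against $\mu$ is unique up to null sets. It rejects on a convex set*
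$$R=\Big\{x:\sum_{l=1}^Lw_lf_{\nu_l}(x)<f_\mu(x)\Big\},\qquad w_l>0,\quad \nu_l\in H_0,$$
*where no two of the $\nu_l$ lie in the same coordinate hyperplane. In particular, $L\le K$.*

*When $K=2$, there are $\nu_1=(0,u)$, $\nu_2=(v,0)$ and $w_1,w_2>0$ such that*
$$\mathrm P_{\nu_1}(R)=\mathrm P_{\nu_2}(R)=\omega,\qquad \mathrm E_{\nu_1}(X_2\mid R)=u,\qquad \mathrm E_{\nu_2}(X_1\mid R)=v, \tag{2}$$
*and every such solution gives the most powerful test.*

*The Power Envelope.* Theorem 1 suggests that $K$ well-chosen null points will give a sharp bound. To state it, define
$$m(t)=\frac{\phi(t)}{\Phi(t)},\qquad k(t)=-\log\Phi(t)-\frac{m(t)^2}2.$$
A standard normal variable conditioned to exceed $-t$ has mean $m(t)$. Its Kullback–Leibler divergence from $N(m(t),1)$ is $k(t)$, so $k(t)>0$. For $t\in\mathbb R^K$, put
$$P_i=\prod_{j\ne i}\Phi(t_j),\qquad g(t)=\sum_{i=1}^K\phi(t_i)P_i\sum_{j\ne i}k(t_j),\qquad \kappa_K=\sup_tg(t).$$
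Since $k\le-\log\Phi$, we have $P_i\sum_{j\ne i}k(t_j)\le1/e$, and $\kappa_K$ is finite.

**Theorem 2 (Power Envelope).** *Fix $K\ge2$. As $\omega\to0$, uniformly in $\mu\in\mathbb R^K$,*
$$\sup_{\psi\in\mathcal V_\omega}\Delta_\psi(\mu)=\frac{g(|\mu|-z\mathbf 1)}z+O\Big(\frac{\log^2z}{z^2}\Big).$$
*In particular, the largest gain over all $\psi\in\mathcal V_\omega$ and all $\mu$ is $(\kappa_K+o(1))/z$.*

For $K=2$ we have $g(0,0)=(\log2-1/\pi)/\sqrt{2\pi}=0.1495\ldots$, and numerically $\kappa_2\approx0.150$.

An explicit test attains the expansion at a given $\mu\ge0$. For a cutoff $c>0$, put $\tau_j=\mu_j-c$ and
$$e_j(x)=\mathrm I\{x>c\}\,\frac{\exp\{-m(\tau_j)(x-\mu_j)+m(\tau_j)^2/2\}}{\Phi(\tau_j)},\qquad \rho_j=\int e_j\phi.$$
The test rejects when
$$p_i\le\omega\prod_{j\ne i}\frac{e_j(|X_j|)}{1+\rho_j}\quad\text{for every }i. \tag{3}$$
It is valid for every $\omega$ and $c$, and the proof takes $c$ slightly below $z$. The weights follow the reverse information projection of Grünwald et al. (2024). Weighting $p$-values by such e-values follows Ignatiadis et al. (2024).

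**Corollary 1 (Cost of a Fixed Gain).** *Fix $K\ge2$ and $0<\varepsilon<1$. For all sufficiently small $\omega$, a sign-invariant test that gains at least $\varepsilon$ somewhere over the level-$\omega$ JS test has size greater than $\omega e^{\varepsilon z/K}$.*

A fixed gain thus requires the ratio of actual size to nominal level to diverge, whatever pretest or resampling scheme is used.

*Gain versus Loss.* Test (3) is tuned to one alternative and can lose power at others. To measure this trade-off, define
$$G(\omega,\eta)=\sup\Big\{\sup_\mu\Delta_\psi(\mu):\ \psi\in\mathcal V_\omega,\ \inf_\mu\Delta_\psi(\mu)\ge-\eta\Big\}.$$

**Theorem 3 (Gain–Loss Frontier).** *Let $K=2$. There are absolute constants $c_0,C_0,\omega_0>0$ such that, for $\omega\le\omega_0$ and $0\le\eta\le1$,*
$$\frac{c_0}{za}\le G(\omega,\eta)\le\frac{C_0}{za},\qquad a=\min\Big\{z,\sqrt{\log\big(e+1/(z\eta)\big)}\Big\},$$
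*with $a=z$ when $\eta=0$.*

A gain of order $1/z$ must therefore be paid for by a loss of the same order elsewhere. When no loss is allowed, or the test is similar, we can nearly identify the constant.

**Theorem 4 (Similar and Dominating Tests).** *Let $K=2$ and $0<\omega<1$. Suppose that $\psi\in\mathcal V_\omega$ is similar or satisfies $\Delta_\psi\ge0$ everywhere. Then*
$$\Delta_\psi(\mu)\le\frac\omega2\,e^{|\mu_1\mu_2|}\,\Phi(z-|\mu_1|-|\mu_2|)+\omega. \tag{4}$$
*As $\omega\to0$, the right side is at most $(1+o(1))/(2\pi z^2)$, uniformly in $\mu$. There are tests in $\mathcal V_\omega$ with both properties for which*
$$\liminf_{\omega\to0}\,2\pi z^2\Delta_\psi(z,z)\ge\sum_{l\ge1}\log^2(1+1/l)>0.977.$$

When $1/\omega$ is an integer, the test in the last assertion is that of Miles and Chambaz (2021) and Hillier et al. (2024). Its maximal gain is thus asymptotically within 2.3% of the best possible in either class.

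## 4. Extension to the Joint Effect of Multivariate Mediators

*(1) Model.* Suppose there are $J$ mediators with homoskedastic errors of covariance $\Sigma_M$. The two estimated coefficient vectors have asymptotic covariances proportional to $\Sigma_M$ and $\Sigma_M^{-1}$. Standardizing them preserves their inner product up to a positive factor. The limit experiment therefore consists of independent vectors $U\sim N(\alpha,I_J)$ and $V\sim N(\beta,I_J)$, with null hypothesis $\alpha^\top\beta=0$. Put
$$r=\frac{\|U+V\|}{\sqrt2},\quad s=\frac{\|U-V\|}{\sqrt2},\quad T=\frac{r-s}{\sqrt2},\quad Q=\frac{r+s}{\sqrt2}.$$
The likelihood ratio (LR) statistic is $T^2$, the squared distance to the null; see Hao and Song (2023) for the likelihood approach. We compare with the LR $p$-value $2\Phi(-|T|)$, which is the JS $p$-value when $J=1$. A test is *rotation-invariant* if it depends only on $(r,s)$.

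*(2) A Conditional $p$-Value.* Let $\gamma=(J-1)/2$ for $J\ge3$, and $\gamma=1/4$ for $J=2$. Define
$$p_{\rm C}=\frac{\int_{|T|}^Q(Q^2-u^2)^\gamma e^{-u^2/2}\,du}{\int_0^Q(Q^2-u^2)^\gamma e^{-u^2/2}\,du}. \tag{5}$$
Conditioning on $Q$ is inspired by the subvector Anderson–Rubin test of Guggenberger et al. (2019).

*(3) Validity and Optimality.* Let $\chi_{J,\lambda}$ be the norm of a $J$-variate normal vector with identity covariance and mean of norm $\lambda$. Put
$$c_J=\sqrt2\sup_{\lambda\ge0,\ t\in\mathbb R}\mathrm E\,\phi(\chi_{J,\lambda}-t).$$

**Theorem 5 (Joint Mediation).** *Fix $J\ge2$.*

*(i) For every null parameter and every $\omega\in(0,1)$, $\mathrm P(p_{\rm C}\le\omega)\le\omega$. Moreover, $p_{\rm C}<2\Phi(-|T|)$ almost surely.*

*(ii) As $\omega\to0$, valid rotation-invariant tests gain at most $\{(J-1)c_J/2+o(1)\}(\log z)/z$ over the LR test, uniformly over tests and alternatives.*

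*(iii) As $\omega\to0$, the maximal gain of $\mathrm I\{p_{\rm C}\le\omega\}$ is at least $\{\gamma c_J+o(1)\}(\log z)/z$. This matches (ii) for $J\ge3$ and is half of it for $J=2$.*

## 5. Discussion

For one mediator and small levels, the conservatism of the JS test costs little power in absolute terms. Exact calibration recovers only a vanishing fraction of the largest possible gain. For several mediators, the single formula (5) gives a gain of larger order and never loses power.

The results concern the limit experiment, so the sample size tends to infinity before $\omega$ tends to zero. The remainder in Theorem 2 is not numerically explicit, whereas (4) can be evaluated at any level. The bounds do not cover procedures that pool many hypotheses and control an average error rate, such as that of Dai et al. (2022). The exact constant in Theorem 4 and the factor of two for $J=2$ remain open.

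---

# Supplementary Material

Section A collects preliminary results. Sections B–F prove Theorems 1–5.

## A. Preliminaries

By symmetry we take $\mu\ge0$, and we write $t_i=\mu_i-z$ and $\xi=X-\mu$. Unless stated otherwise, constants depend only on $K$ or $J$, and $z$ is large in asymptotic arguments.

The Mills inequalities $x<\phi(x)/\Phi(-x)<x+1/x$, for $x>0$, give $\Phi(-z)\le\phi(z)/z$ and
$$\log\frac{\Phi(-z-u)}{\Phi(-z)}=-zu+O(u^2+|u|/z),\qquad |u|\le z/2. \tag{6}$$

For a finite measure $\Lambda$ on $H_0$, let $f_\Lambda=\int f_\nu\,d\Lambda(\nu)$. If $\psi$ has size at most $\omega'$, then writing $f_\mu=f_\Lambda+(f_\mu-f_\Lambda)$ gives
$$\mathrm E_\mu\psi\le\omega'\Lambda(H_0)+\mathrm E_\mu(1-f_\Lambda/f_\mu)_+. \tag{7}$$
We also use the identity
$$e^{-\mu_i(x-z)}\phi(x-\mu_i)=\frac{\phi(t_i)}{\phi(z)}\,\phi(x). \tag{8}$$
Finally, $L_\theta(x)=e^{-\theta^2/2}\cosh(\theta x)$ is the likelihood ratio of $|N(\theta,1)|$ to $|N(0,1)|$.

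**Lemma 1.** *Let $\psi\in\mathcal V_\omega$ and $\psi^+=\psi\,\mathrm I\{X_i>0\text{ for all }i\}$. Then:*

*(a) $\psi^+$ has size at most $\Phi(-z)$;*

*(b) $\Delta_\psi(\mu)$ differs from $\mathrm E_\mu\psi^+-\prod_i\Phi(t_i)$ by at most $\sum_i\Phi(-\mu_i)$;*

*(c) $\mathrm E_\mu\psi\le2\Phi(t_j)$ for every $j$.*

*Proof.* If $\nu_i=0$, sign invariance gives $\mathrm E_\nu[\psi\,\mathrm I\{X_i>0\}]\le\omega/2$, which proves (a). Part (b) follows from $|\psi-\psi_{\rm JS}|\le1$. For (c), obtain $\nu$ from $\mu$ by setting coordinate $j$ to zero. Then $\mathrm E_\mu\psi=\mathrm E_\nu[\psi L_{\mu_j}(X_j)]$. By the Neyman–Pearson lemma, this is at most $\mathrm P_\mu(|X_j|>z)\le2\Phi(t_j)$. ∎

**Lemma 2.** *Let $\mathcal E$ be standard exponential and independent of $\xi\sim N(0,I_K)$. Suppose that $b_i$ is a function of $\mathcal E$ and $(\xi_j)_{j\ne i}$, with $|b_i|\le C(\log z+\|\xi\|^2+\mathcal E)$. Put $I_j=\mathrm I\{\xi_j+t_j>0\}$. Uniformly in $t$,*
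$$\mathrm P(\xi_i+t_i>b_i/z\text{ for all }i)=\prod_i\Phi(t_i)-\frac1z\sum_i\phi(t_i)\,\mathrm E\Big[b_i\prod_{j\ne i}I_j\Big]+O\Big(\frac{\log^2z}{z^2}\Big).$$

*Proof.* Write $\mathrm I\{\xi_i+t_i>b_i/z\}=I_i+\delta_i$ and expand the product over $i$. For a suitable $C'$, the event $\mathcal G=\{\|\xi\|^2+\mathcal E\le C'\log z\}$ has probability at least $1-z^{-2}$. On $\mathcal G$, the event $\delta_i\ne0$ confines $\xi_i$ to a fixed interval of length $O(\log z/z)$. Terms with two or more factors $\delta_i$ therefore contribute $O(\log^2z/z^2)$.

In a term with a single factor $\delta_i$, integrating over $\xi_i$ replaces $\delta_i$ by
$$\Phi(t_i-b_i/z)-\Phi(t_i)=-\phi(t_i)b_i/z+O(b_i^2/z^2).$$
Since $\mathrm Eb_i^2=O(\log^2z)$, the claim follows. ∎

## B. Proof of Theorem 1

*Step 1: Existence.* This step is classical (Lehmann, 1952b), and we include it for completeness. Let
$$\mathcal D(\Lambda)=\omega\Lambda(H_0)+\int(f_\mu-f_\Lambda)_+.$$
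A minimizing sequence has bounded mass, so a subsequence converges vaguely to some $\Lambda$. The mixture densities then converge pointwise. By dominated convergence and lower semicontinuity of the mass, $\Lambda$ minimizes $\mathcal D$.

The real analytic functions $f_\Lambda$ and $f_\mu$ are distinct because $\Lambda\ne\delta_\mu$, so they agree only on a null set. Put $R=\{f_\Lambda<f_\mu\}$. Differentiating $\mathcal D(\Lambda+\epsilon\delta_\nu)$ at $\epsilon=0+$ and $\mathcal D((1+\epsilon)\Lambda)$ at $\epsilon=0$ gives
$$\mathrm P_\nu(R)\le\omega\quad(\nu\in H_0),\qquad \int\{\omega-\mathrm P_\nu(R)\}\,d\Lambda(\nu)=0.$$
Thus $R$ is valid, $\Lambda\ne0$, and $\mathrm P_\nu(R)=\omega$ on the support of $\Lambda$. It follows that $\mathrm P_\mu(R)=\mathcal D(\Lambda)$. By (7), $R$ is most powerful, and equality in (7) forces $\psi=\mathrm I_R$ almost everywhere.

*Step 2: Support.* The function $f_\Lambda/f_\mu$ is a mixture of exponentials of affine functions, so $R$ is convex. Convolution preserves log-concavity (Prékopa, 1973), and hence $\nu\mapsto\mathrm P_\nu(R)$ is log-concave.

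Suppose that distinct support points $\nu$ and $\nu+h$ lie in one coordinate hyperplane. The function $u\mapsto\mathrm P_{\nu+uh}(R)$ is at most $\omega$ and equals $\omega$ at $u=0,1$. It equals $\omega$ on $[0,1]$ by log-concavity, and then on $\mathbb R$ by analyticity.

However, one of the two support points, say $\nu'$, has $(\nu'-\mu)^\top h\ne0$. Let $u$ tend to infinity with the sign of this number. The mass of $\Lambda$ near $\nu'$ makes $(f_\Lambda/f_\mu)(x+uh)\to\infty$ for every $x$. Hence $\mathrm P_{\nu+uh}(R)\to0$, a contradiction.

*Step 3: The case $K=2$.* A single support point would make $R$ a half-plane, whose probability tends to one along some axis. So there are two support points, one on each axis. Each maximizes $\mathrm P_\nu(R)$ along its axis, and setting the derivative to zero gives (2).

Conversely, under (2), log-concavity makes these stationary points global maxima on their axes. The region is then valid and attains equality in (7). ∎

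## C. Proofs of Theorem 2 and Corollary 1

Suppose first that some $t_l<-2\sqrt{\log z}$. By Lemma 1(c), the largest gain lies in $[0,2z^{-2}]$. Every term of $g(t)$ contains one of the factors $\phi(t_l)$, $\Phi(t_l)$ or $\Phi(t_l)k(t_l)$, and its other factors are bounded. Thus $g(t)=O(z^{-2}\log z)$, and the expansion holds.

We may therefore assume that every $t_j\ge-2\sqrt{\log z}$. Then $\mu_j\ge z/2$, and $m(u)^2-\log\Phi(u)=O(\log z)$ for $u\ge t_j$.

*Step 1: Upper bound.* Let $\nu_i$ have coordinate $i$ equal to zero and coordinate $j$ equal to $\mu_j+m(t_j)$ for $j\ne i$. Give it weight $w_i=P_i\phi(t_i)/\phi(z)$. By (8),
$$\frac{w_if_{\nu_i}}{f_\mu}=e^{-\mu_i(X_i-z)-\lambda_i},\qquad \lambda_i=\sum_{j\ne i}\Big\{-m(t_j)\xi_j+\frac{m(t_j)^2}2-\log\Phi(t_j)\Big\}.$$
For real $y_i$ we have $(1-\sum_ie^{-y_i})_+\le\mathrm P(\mathcal E<\min_iy_i)$. Lemma 1(a) and (7) therefore give
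$$\mathrm E_\mu\psi^+\le\frac1z\sum_i\phi(t_i)P_i+\mathrm P\Big(\xi_i+t_i>\frac{\mathcal E-\lambda_i}{\mu_i}\text{ for all }i\Big).$$
Apply Lemma 2 with $b_i=z(\mathcal E-\lambda_i)/\mu_i$. Since $\mathrm E(\xi_j\mid I_j=1)=m(t_j)$,
$$\mathrm E\Big[(\mathcal E-\lambda_i)\prod_{j\ne i}I_j\Big]=P_i\Big\{1-\sum_{j\ne i}k(t_j)\Big\}.$$
This quantity is bounded, and $\phi(t_i)|\mu_i^{-1}-z^{-1}|=O(z^{-2})$. Hence
$$\mathrm E_\mu\psi^+\le\prod_i\Phi(t_i)+g(t)/z+O(\log^2z/z^2).$$
Lemma 1(b) completes the upper bound.

*Step 2: Validity of (3).* Write $m_j=m(\tau_j)$. For $Z\sim N(0,1)$, direct integration gives
$$q_j(\theta):=\mathrm Ee_j(\theta+Z)=e^{-m_j(\theta-\mu_j)+m_j^2}\,\frac{\Phi(\tau_j+\theta-\mu_j-m_j)}{\Phi(\tau_j)}.$$
This function is log-concave, with maximum one at $\theta=\mu_j+m_j>0$. Since $c>0$,
$$\mathrm Ee_j(|\theta+Z|)=q_j(|\theta|)+q_j(-|\theta|)\le1+q_j(0)=1+\rho_j.$$
If coordinate $i$ has mean zero, then $p_i$ is uniform and independent of the other coordinates. The $i$th condition in (3) then has probability at most $\omega$.

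*Step 3: Power of (3).* Take $c=z-\delta$ with $0\le\delta\le1$, so that $\tau_j=t_j+\delta$. The formula for $q_j(0)$ gives
$$\rho_j\le e^{-c^2/2+m_j\tau_j+m_j^2/2}/\Phi(\tau_j)\le z^Ce^{-c^2/2}=O(z^{-2}).$$
Put
$$\tilde\lambda_i=\sum_{j\ne i}\{-m_j\xi_j+m_j^2/2-\log\Phi(\tau_j)-\log(1+\rho_j)\},\qquad b_i=1/z-\tilde\lambda_i.$$
On the event $\mathcal G$ of Lemma 2, $|\tilde\lambda_i|\le C_1\log z$, where $C_1$ does not depend on $\delta$. Choose $\delta=C_1(\log z)/z$.

Suppose that $\mathcal G$ occurs and $X_i>z+b_i/z$ for every $i$. Then every $X_i$ exceeds $c$, and (6) gives
$$p_i\le\omega\exp\{-b_i+O(\log^2z/z^2)\}\le\omega e^{\tilde\lambda_i}.$$
So (3) rejects. Given $I_j=1$, the $j$th summand of $\tilde\lambda_i$ has mean
$$\tfrac12\{m_j-m(t_j)\}^2-\tfrac12m(t_j)^2-\log\Phi(\tau_j)-\log(1+\rho_j)\ge k(t_j)-\delta m(t_j)-\rho_j,$$
by concavity of $\log\Phi$. Since $P_im(t_j)\le\phi(0)$, Lemma 2 shows that the power is at least
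$$\prod_i\Phi(t_i)+g(t)/z-O(\log^2z/z^2).$$
The JS power is $\prod_i\Phi(t_i)+O(\omega)$, which proves the theorem. ∎

*Proof of Corollary 1.* Put $\omega'=\omega e^{\varepsilon z/K}$. By (6), $z(\omega')=z-\varepsilon/K+o(1)$. The density of each $|X_i|$ is below $0.8$, so raising the JS level from $\omega$ to $\omega'$ adds at most $0.8\varepsilon+o(1)$ to its power. By Theorem 2, a test in $\mathcal V_{\omega'}$ adds at most a further $O(1/z)$. The total is eventually less than $\varepsilon$. ∎

## D. Proof of Theorem 3

*Step 1: Upper bound.* If $\eta>1/z$, then $a$ is bounded and Theorem 2 applies. Assume $\eta\le1/z$, so that $\eta\le4e^{-a^2}/z$. Put
$$A=a/8,\qquad x_i=X_i-z,\qquad d=\psi^+-\mathrm I\{x_1>0,\,x_2>0\},\qquad D(\mu)=\mathrm E_\mu d.$$
By Lemma 1(a),
$$D(\theta,0)\le\Phi(-z)\Phi(z-\theta), \tag{9}$$
and the same bound holds for $D(0,\theta)$.

If $\min_i\mu_i<3z/4$, Lemma 1(c) suffices. Otherwise, by Lemma 1(b), it is enough to show $D(\mu)\le C/(za)$.

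*Case 1: Some $t_i>A/2$, say $t_1$.* Use (7) with the null points $(0,\mu_2)$ and $(\mu_1,0)$ and weights $w_i=\phi(t_i)/\phi(z)$. Put $v_i=w_i\Phi(-z)\le\phi(t_i)/z$. We have
$$(1-e^{-\mu_1x_1}-e^{-\mu_2x_2})_+\le\mathrm I\{x_1>0\}(1-e^{-\mu_2x_2})_+.$$
By (8), this gives $\mathrm E_\mu\psi^+\le v_1+v_2+\Phi(t_1)\{\Phi(t_2)-v_2\}$. Therefore
$$D(\mu)\le v_1+v_2\Phi(-t_1)\le Ce^{-A^2/8}/z\le C/(za).$$

*Case 2: Both $t_i\le A/2$.* Put $a_i=A-t_i$, so that $A/2\le a_i\le3z/8\le\mu_i/2$. Define
$$F=1+e^{a_1x_1}(1-e^{-\mu_2x_2})+e^{a_2x_2}(1-e^{-\mu_1x_1}).$$
By (8), (9), Lemma 1(b) and the bound on the loss,
$$\begin{aligned}\mathrm E_\mu[d\,e^{a_1x_1}(1-e^{-\mu_2x_2})]&=e^{(A^2-t_1^2)/2}\Big\{D(z+A,\mu_2)-\frac{\phi(t_2)}{\phi(z)}D(z+A,0)\Big\}\\&\ge-e^{A^2/2}\{\eta+2\Phi(-3z/4)+\Phi(-A)/z\}\ge-\frac C{za}.\end{aligned}$$
The last term of $F$ is handled in the same way, so $D(\mu)\le\mathrm E_\mu(dF)+C/(za)$.

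On $\{x_1>0,x_2>0\}$ we have $dF\le0$. Elsewhere $0\le d\le1$ and $f_\mu\le1$, so it remains to bound the Lebesgue integral of $F_+$ there.

- On $\{x_2\le0<x_1\}$, we have $F\le2-e^{a_1x_1}\mu_2|x_2|$. The integral of $F_+$ is at most $2/(a_1\mu_2)$. The reflected region contributes at most $2/(a_2\mu_1)$.
- On $\{x_1\le0,x_2\le0\}$, put $q=\max_i\mu_i|x_i|$. Since $a_i\le\mu_i/2$, we have $F\le1-e^{-q/2}(e^q-1)\le1-q$. The integral of $F_+$ is at most $1/(\mu_1\mu_2)$.

Each contribution is at most $C/(za)$.

*Step 2: Lower bound.* If $a=z$, use the test of Theorem 4, constructed in Section E. Otherwise $\eta\ge e^{-a^2}/z$. Put $b=1/(80a)$ and $\epsilon=2be^{-4a^2}$, and reject on
$$\{z<|X_1|\le z+b,\ p_2\le2\omega\}\ \cup\ \{|X_1|>z+b,\ p_2\le(1-\epsilon)\omega\}.$$

The test is valid when $\mu_1=0$, because rejection requires $|X_1|>z$. Now let $\mu_2=0$ and $\mu_1=z+u\ge0$. Let $q_0,q_1,q_2$ be the probabilities that $|X_1|$ lies in $[0,z]$, $(z,z+b]$ and $(z+b,\infty)$. The rejection probability is $\omega(1-q_0+q_1-\epsilon q_2)$, so we need $q_1\le q_0+\epsilon q_2$.

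- If $u\le1$, then $q_0\ge\Phi(-1)-\Phi(-z)\ge0.1\ge q_1$.
- If $1<u\le4a$, then $ub\le1/20$. Hence $q_1\le2b\phi(u)e^{ub}\le0.11\phi(u)/u$, whereas $q_0\ge\phi(u+1/u)/u\ge e^{-3/2}\phi(u)/u$.
- If $u>4a$, then $q_2\ge1/2$ and $q_1\le2b\phi(3a)\le\epsilon/2$.

Thus the test is valid. It accepts while the JS test rejects only if $(1-\epsilon)\omega<p_2<\omega$. By the Mills inequality, this confines $|X_2|$ to an interval of length at most $2\epsilon/z$. The loss is therefore at most $2\epsilon/z\le\eta$.

At $\mu=(z,z)$, (6) gives $\mathrm P_\mu(\omega<p_2\le2\omega)\sim\phi(0)(\log2)/z$, which exceeds $1/(4z)$. The gain at this point is at least
$$\frac{0.39b}{4z}-\frac{4e^{-4}b}z\ge\frac{0.02}{80za}.\qquad∎$$

## E. Proof of Theorem 4

Put $d=\psi-\psi_{\rm JS}$ and $\sigma=\mu_1+\mu_2$. In this section, $x$ and $y$ denote values of $|X_1|$ and $|X_2|$. Then
$$\Delta_\psi(\mu)=\mathrm E_0[d\,L_{\mu_1}(x)L_{\mu_2}(y)].$$

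*Step 1: Similar tests.* Completeness of the normal location family gives $\mathrm E_0(d\mid X_i)=\omega\,\mathrm I\{|X_i|\le z\}$. Define
$$A(x)=L_{\mu_1}(0)L_{\mu_2}(0)+\int_0^xL_{\mu_2}(u\wedge z)\,dL_{\mu_1}(u),\qquad B(y)=\int_0^yL_{\mu_1}(u\wedge z)\,dL_{\mu_2}(u),$$
and $F(x,y)=L_{\mu_1}(x)L_{\mu_2}(y)-A(x)-B(y)$. Then $F(u,u)=0$ for $u\le z$, and
$$\partial_xF=L_{\mu_1}'(x)\{L_{\mu_2}(y)-L_{\mu_2}(x\wedge z)\}.$$
For $y\le z$, the function $F(\cdot,y)$ is thus maximized at $x=y$, and $F\le0$. The same holds when $x\le z$. For $x,y>z$,
$$F=\{L_{\mu_1}(x)-L_{\mu_1}(z)\}\{L_{\mu_2}(y)-L_{\mu_2}(z)\}\ge0.$$
Hence $dF\le0$ everywhere, and
$$\Delta_\psi(\mu)\le\mathrm E_0[d\,(A+B)]=\omega\int_{-z}^zL_{\mu_1}L_{\mu_2}\phi.$$
Since $L_{\mu_1}L_{\mu_2}=\tfrac12(e^{\mu_1\mu_2}L_\sigma+e^{-\mu_1\mu_2}L_{\mu_1-\mu_2})$, we obtain (4).

*Step 2: Dominating tests.* Validity gives
$$\Delta_\psi(\theta,0)\le\omega\,\mathrm P_{(\theta,0)}(|X_1|\le z). \tag{10}$$
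We first show that $d$ vanishes outside the square $\{x,y\le z\}$. Hillier et al. (2024, Theorem 2) proved a related statement for rectangles added to the JS region.

Let $H(x)=\mathrm E_0[\{L_1(y)-L_1(z)\}\,d\mid|X_1|=x]$. This function is bounded, and its integrand is nonpositive when $x>z$. Domination and (10) give
$$\mathrm E_{(\theta,0)}H=\Delta_\psi(\theta,1)-L_1(z)\Delta_\psi(\theta,0)\ge-\omega L_1(z)\,\mathrm P_{(\theta,0)}(|X_1|\le z).$$
For $\delta>0$, it follows that
$$L_\theta(z+\delta)\,\mathrm E_0[|H|\,\mathrm I\{x>z+\delta\}]\le C_zL_\theta(z),$$
where $C_z$ does not depend on $\theta$. Letting $\theta\to\infty$ shows that $H=0$, and hence $d=0$, almost everywhere on $\{x>z\}$. The same argument applies on $\{y>z\}$. In particular, $d\ge0$ almost everywhere.

By continuity we may assume $\sigma>0$. The addition formula and convexity of $\cosh$ give
$$2\cosh(\mu_1x)\cosh(\mu_2y)\le\frac{\mu_1}\sigma\cosh(\sigma x)+\frac{\mu_2}\sigma\cosh(\sigma y)+\cosh(\mu_1x)+\cosh(\mu_2y).$$
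By (10), $\mathrm E_0[d\cosh(\theta x)]\le\omega e^{\theta^2/2}\Phi(z-\theta)$, and likewise with $y$ in place of $x$. Multiplying the displayed inequality by $\tfrac12e^{-\|\mu\|^2/2}d$ and taking expectations proves (4).

*Step 3: Maximum of the bound.* The first term of (4) is at most $\Phi(-z)e^{\sigma^2/4}\Phi(z-\sigma)$. For $\sigma\le z$, this is at most $e^{-z^2/4}$. For $\sigma=2z+2u>z$, it is at most
$$\frac{e^{-u^2}}z\min\Big\{\frac1{2\pi(z+2u)},\ \frac1{2\sqrt{2\pi}}\Big\}.$$
Splitting at $u=-\sqrt z$ gives the uniform bound $(1+o(1))/(2\pi z^2)$. At $\omega=5\times10^{-8}$ we have $z\approx5.451$. The last display is then largest near $u=-0.2$ and is below $0.0056$, which gives the figure quoted in Section 1.

*Step 4: Attainment.* For $\omega\le1/2$, divide $[0,1]$ into $\lfloor1/\omega\rfloor$ consecutive intervals, each of length $\omega$ except the last. When $p_1$ and $p_2$ lie in the same interval $I$, reject with probability $\omega/|I|$; otherwise accept. This test is similar and contains the JS region.

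At $\mu=(z,z)$, (6) gives, for each fixed $l\ge1$,
$$\mathrm P_\mu\{l\omega<p_i\le(l+1)\omega\}\sim\phi(0)\log(1+1/l)/z.$$
Squaring, summing over $l$ and applying Fatou's lemma completes the proof. ∎

## F. Proof of Theorem 5

Put $h=(J-1)/2$ and $j(x)=\mathrm Ee^{x\Theta}$, where $\Theta$ is one coordinate of a uniform unit vector in $\mathbb R^J$. This modified Bessel function satisfies $j''+2hj'/x=j$, and $x^he^{-x}j(x)$ has a positive limit at infinity. Hence $j(x)\asymp e^x(1+x)^{-h}$ on $[0,\infty)$.

The density of $\chi_{J,\lambda}$ is
$$C_J\,x^{2h}e^{-(x^2+\lambda^2)/2}j(\lambda x).$$
Since $x^2\le2\lambda x+(x-\lambda)^2$, it is at most $C\{1+(x-\lambda)^2\}^he^{-(x-\lambda)^2/2}$. These densities are therefore uniformly bounded. As $\lambda\to\infty$, the density of $\chi_{J,\lambda}-\lambda$ converges to $\phi$, locally uniformly and in $L^1$.

The variables $r$ and $s$ are independent, with the laws of $\chi_{J,r_0}$ and $\chi_{J,s_0}$, where $r_0=\|\alpha+\beta\|/\sqrt2$ and $s_0=\|\alpha-\beta\|/\sqrt2$. The null hypothesis is $r_0=s_0$.

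**Lemma 3.** *The function $x^{2h-\gamma}j(x)$ is log-concave on $(0,\infty)$.*

*Proof.* For $J\ge3$ this is a known property of Bessel functions, and we recall a proof. The function $v=x^hj$ satisfies $v''=qv$, where $q=1+h(h-1)/x^2$ is nonincreasing. With $y=v'/v$, we obtain $(v^2y')'=v^2q'\le0$. Since $y'<0$ near zero, $y'<0$ everywhere.

For $J=2$, put $n=x(\log j)'$ and $w=x^2(\log j)''$. Both are positive for $x>0$ and vanish at zero, and we must show $w\le3/4$. The equation for $j$ gives $w=x^2-n^2-n$ and $xn'=n+w$. Thus $n$ is increasing, and
$$\frac{dw}{dn}=1-\frac{2nw}{n+w}.$$
Let $b(n)=n-n^2/3$ for $n\le3/2$, and $b(n)=3/4$ for larger $n$. The right side above is decreasing in $w$ and is at most $b'(n)$ at $w=b(n)$. So $w-b$ starts at zero and decreases wherever it is positive. Hence $w\le b\le3/4$. ∎

*Part (i).* Let $r_0=s_0=\lambda$. By Lemma 3, $H_\lambda(x)=x^{2h-\gamma}j(\lambda x)$ is log-concave. The conditional density of $T$ given $Q$, at $u\in(-Q,Q)$, is proportional to
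$$(Q^2-u^2)^\gamma e^{-u^2/2}\,H_\lambda\Big(\frac{Q+u}{\sqrt2}\Big)H_\lambda\Big(\frac{Q-u}{\sqrt2}\Big).$$
The product of the last two factors is even and log-concave, so it is nonincreasing in $|u|$. Given $Q$, the variable $|T|$ is therefore stochastically smaller than the reference law in (5). This proves validity.

The reference law has a likelihood ratio to the half-normal law that is strictly decreasing on $[0,Q]$ and zero beyond. Hence $p_{\rm C}<2\Phi(-|T|)$ whenever $T\ne0$.

*Part (ii).* By symmetry, assume that the distance to the null is $d=(r_0-s_0)/\sqrt2\ge0$. If $d<z-\sqrt z$, the Neyman–Pearson lemma against the nearest null point bounds the power by $\Phi(1-\sqrt z)=o(1/z)$.

Otherwise, compare with the null value $\lambda=(r_0+s_0)/2$, and put $\zeta=s/(1+s_0s)$. The ratio of the null density of $(r,s)$ to its density under the alternative is
$$\mathcal L=e^{d^2/2}\frac{j(\lambda r)j(\lambda s)}{j(r_0r)j(s_0s)}\ge C^{-1}e^{d^2/2-dT}(1+d\zeta)^{-h}.$$
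Apply the argument for (7) to $(r,s)$ with weight $w=e^{dz-d^2/2}$, for which $\omega w\le1/z$. The power is at most
$$\frac1z+\mathrm P(w\mathcal L<1)\le\frac1z+\mathrm P\Big\{T>z-\frac{h\log(1+d\zeta)+C}d\Big\}.$$
Since $\zeta\le\min(s,1/s_0)$, it is stochastically smaller than $1+\chi_{J,0}$. Thus $\mathrm P(\zeta>\log z)=o(1/z)$. When $\zeta\le\log z$ and $d\ge z-\sqrt z$, the last fraction is at most $(h+o(1))(\log z)/z$.

Finally, $r_0\ge\sqrt2d\to\infty$. The $L^1$ convergence for $r$ and the uniform density bound for $s$ show that the density of $T$ is at most $c_J+o(1)$ everywhere. The power is therefore at most $\mathrm P(T>z)+(hc_J+o(1))(\log z)/z$.

*Part (iii).* Fix $s_0$, $t$ and $B>0$, and take $r_0=\sqrt2z+t$. On the event $\{s\le B,\ z-1\le T\le z\}$ we have $Q=T+\sqrt2s$. Restricting the denominator of (5) to $[0,1]$ gives
$$p_{\rm C}\le C\Big(\frac{Q^2-T^2}{Q^2-1}\Big)^\gamma\Phi(-T)\le C_Bz^{-\gamma}\Phi(-T).$$
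By (6), there is $u_z=(\gamma+o(1))(\log z)/z$ such that the conditional test rejects on $\{s\le B,\ z-u_z\le T<z\}$. The LR test accepts on this event. By local uniform convergence of the density of $r-r_0$, its probability is
$$(1+o(1))\sqrt2\,u_z\,\mathrm E[\phi(s-t)\,\mathrm I\{s\le B\}].$$
By part (i), the conditional test also rejects whenever the LR test does. Letting $B\to\infty$ and taking the supremum over $s_0$ and $t$ proves the claim. ∎
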